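# THE PSEUDOSPECTRAL ABSCISSA DETERMINES ALMOST EVERY COMPLEX MATRIX, UP TO SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\epsilon$-pseudospectral abscissa $\alpha_\epsilon(A)$ is unchanged by unitary similarity, transposition, complex conjugation, and imaginary shifts of $A$. We ask what else is lost when $A$ is replaced by the function $\epsilon\mapsto\alpha_\epsilon(A)$. For almost every complex $n\times n$ matrix, nothing is. Among matrices of order at most $n$, it is determined up to these symmetries by its abscissas at almost any $n^2+1$ values of $\epsilon$, or at any $2n^4+1$ values. Fewer than $n^2$ prescribed values almost never suffice. Real matrices behave differently. For almost every real $A$ of order $n\ge3$, at most $2^{(n-1)(n-2)/2}$ orthogonal similarity classes of real matrices of that order share its function. Only those of $A$ and $A^T$ do so if the pseudospectrum has a nonreal rightmost point for infinitely many $\epsilon$. The bound is attained almost everywhere on a nonempty open set, where for $n\ge4$ the function fails to determine the transient curve $\|e^{tA}\|$.

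**Key words.** pseudospectrum, pseudospectral abscissa, inverse problem, transient behavior, Hamiltonian matrix, discriminant, determinantal representation

**AMS subject classifications.** Primary, 15A18, 15A29; Secondary, 14H50, 93D09

## 1. Introduction.

The $\epsilon$-pseudospectral abscissa $\alpha_\epsilon(A)$ is the largest real part of an eigenvalue of a complex matrix within distance $\epsilon$ of $A$. Burke, Lewis, and Overton [3] study it as a design objective for the system $\dot p=Ap$. They show that as $\epsilon$ grows it passes from a measure of asymptotic decay to a measure of initial growth, and they argue that the values in between reflect transient behavior. We ask how literally this can be taken. *How much of $A$ can be recovered from the function $\epsilon\mapsto\alpha_\epsilon(A)$?*

One might expect very little. The function records one coordinate of one point of each pseudospectrum, and for small $\epsilon$ that point stays near a rightmost eigenvalue. Our main result says that for almost every complex $n\times n$ matrix, $n^2+1$ randomly chosen values of the function determine the matrix, among those of order at most $n$, up to the obvious symmetries. They therefore determine $\|e^{tA}\|$ for every $t$. The values of $\epsilon$ may be drawn from an interval as short as we please, and their number is optimal to within one.

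The reason is that the graph of the function lies on an algebraic curve, which is generically irreducible and so is determined by any arc of the graph. The full curve meets the axis $\epsilon=0$ at the points $(\lambda_j+\bar\lambda_k)/2$, where the $\lambda_j$ are the eigenvalues of $A$. Its shape near those points encodes the eigenvectors.

Sections 2 and 3 contain notation and earlier work. We construct the curve in section 4 and prove its irreducibility in section 5. In section 6 we recover a generic matrix from its eigenvalues and its curve, which leads to the main result in section 7. For real matrices the curve has two components, and the answer depends on which of them carries the graph. Section 8 shows that one component determines a generic real matrix of order $n\geq 3$ up to orthogonal similarity and transposition, while the other leaves at most $2^{(n-1)(n-2)/2}$ possibilities. Section 9 shows that this number is attained.

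## 2. Notation.

We write $\mathbf M^n$ for the complex $n\times n$ matrices, $\|\cdot\|$ for the 2-norm, and, for $\epsilon>0$,
$$\Lambda_\epsilon(A)=\{z:\sigma_{\min}(A-zI)\le\epsilon\},\qquad \alpha_\epsilon(A)=\max\{\operatorname{Re}z:z\in\Lambda_\epsilon(A)\}.$$
Maximizers are called *rightmost points*. The abscissa is continuous in $A$ [3, section 3]. We call $B$ *equivalent* to $A$ if
$$B=U^*XU+i\tau I,\qquad X\in\{A,A^T,\bar A,A^*\},$$
with $U$ unitary and $\tau$ real. Equivalent matrices have the same abscissa for every $\epsilon$.

For a pair $A,C\in\mathbf M^n$ we define
$$F(z,w,s)=\det\big((C-wI)(A-zI)-sI\big).$$
Suppose $A=V\operatorname{Diag}(\lambda)V^{-1}$ and $C=W^{-1}\operatorname{Diag}(\mu)W$, and put $G=WV$. The pair is then simultaneously similar to $(\operatorname{Diag}\lambda,\;G^{-1}\operatorname{Diag}(\mu)G)$, and the Cauchy–Binet formula gives
$$F=\sum_{|J|=|K|}(-s)^{|J|}\,T_{JK}\prod_{j\notin J}(\lambda_j-z)\prod_{k\notin K}(\mu_k-w),\tag{2.1}$$
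where $J,K\subset\{1,\dots,n\}$ and $T_{JK}=\det G^{-1}[J,K]\,\det G[K,J]$. The $T_{JK}$ are unchanged by scaling the rows and columns of $G$. Those with $|J|=1$ are the *overlaps*
$$O_{jk}=(G^{-1})_{jk}G_{kj},\qquad\text{which satisfy}\quad \sum_kO_{jk}=1.$$
The numbers $x_{jk}=(\lambda_j+\mu_k)/2$ are the *midpoints*.

For a single matrix $A$ we always take $C=A^*$, and we treat two cases in parallel.

- In the *complex case*, $W=V^*$ and $\mu=\bar\lambda$. A *label* is an ordered pair $(j,k)$.
- In the *real case*, $A$ is real, $W=V^T$, and $\mu=\lambda$, so $G$ and $O$ are symmetric. A *label* is an unordered pair $\{j,k\}$ with $j\ne k$.

We say the midpoints are *distinct* if they have no coincidences other than $x_{jk}=x_{kj}$ in the real case. Primes denote the data of a second matrix $B$.

Let $\mathbf Q(A)$ be the field generated by $i$ and the real and imaginary parts of the entries of $A$. We call $A$ *generic* if its $2n^2$ real coordinates (in the real case, its $n^2$ entries) are algebraically independent over $\mathbf Q$. In each case almost every matrix is generic.

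One nonzero entry of each eigenvector can be prescribed freely. Counting transcendence degrees, we may therefore assume for generic $A$ that the entries of $\lambda,\mu,V,W$ are algebraically independent, and hence so are those of $\lambda,\mu,G$. In the real case the same holds for $\lambda$ and the upper triangle of $G$. In particular, a generic matrix has distinct midpoints and nonzero overlaps.

## 3. Related ideas.

Greenbaum and Trefethen [7] asked whether the pseudospectra of a matrix determine its behavior, and showed that in general they do not; see also [12] and [16, section 47]. Positive results have used more data. Fortier Bourque and Ransford [6] assume that *all* singular values of $A-zI$ are known for *all* $z\in\mathbf C$. They prove that, outside a null set, this leaves boundedly many unitary similarity classes. Matrices sharing these data are similar [1], and for $n\ge4$ the norms of polynomials in them agree up to a factor $\sqrt{n-2}$ [13]. These are the closest results we know. Our data consist of finitely many real numbers, and for generic complex matrices we identify the ambiguity exactly.

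Our curve is the discriminant of the Hamiltonian matrix used in the bisection methods of [3, 4]. Geometrically it is the branch curve of a projection of the surface $F=0$. Recovering a surface from its branch curve is the subject of Chisini's conjecture [9]. Theorem 6.1 is in that spirit, but its proof is elementary and does not use that theory.

The overlaps are those of Chalker and Mehlig [5], and they form the relative gain array of $G$ [8]. The argument of Lemma 6.3 resembles those used to recover a matrix from its principal minors [10]. Counting parameters to bound the number of generic measurements is familiar in identifiability theory; compare [15]. In the real case we use Vinnikov's count of definite determinantal representations [17], in the form given in [11].

## 4. The abscissa curve.

Put $f(x,\eta,s)=F(x+\eta,x-\eta,s)$. Then $(-1)^nf(x,\eta,\epsilon^2)$ is the characteristic polynomial, in $\eta$, of
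$$H(x,\epsilon)=\begin{bmatrix}xI-C&\epsilon I\\-\epsilon I&A-xI\end{bmatrix}.$$
Let $\Delta(x,s)$ be its discriminant with respect to $\eta$. At $s=0$ the roots are $\lambda_j-x$ and $x-\mu_k$, so with $\delta(\lambda)=\prod_{j<k}(\lambda_j-\lambda_k)^2$ we have
$$\Delta(x,0)=4^{n^2}\delta(\lambda)\delta(\mu)\prod_{j,k}(x-x_{jk})^2.\tag{4.1}$$
We give $x$ weight 1 and $s$ weight 2.

**PROPOSITION 4.1 (degree).** *The polynomial $\Delta$ has weight at most $2n^2$.*

*Proof.* Fix $x^2\ne\epsilon^2$, put $\rho=\sqrt{x^2-\epsilon^2}$, and let $r\to\infty$. After a fixed similarity, $H(rx,r\epsilon)=\operatorname{Diag}(r\rho I,-r\rho I)+O(1)$. By Gershgorin's theorem, $n$ eigenvalues lie within $O(1)$ of each of $\pm r\rho$. Hence $\Delta(rx,r^2\epsilon^2)=O(r^{2n^2})$. ∎

In the real case $F$ is symmetric in $z$ and $w$. Thus $(-1)^nf=\varphi(x,\eta^2,s)$, where $\varphi(x,\theta,s)$ is monic of degree $n$ in $\theta$. Writing $D(x,s)$ for the discriminant of $\varphi$ in $\theta$, we obtain
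$$\Delta=4^nRD^2,\qquad R(x,s)=\det\big((A-xI)^T(A-xI)-sI\big).\tag{4.2}$$
The part of $R$ of highest weight is $(x^2-s)^n$. Hence $D$ has weight at most $n(n-1)$, and
$$D(x,0)=2^{n(n-1)}\delta(\lambda)\prod_{j<k}(x-x_{jk})^2.\tag{4.3}$$

When the eigenvalues are simple, we let $\Gamma$ denote $\Delta$ in the complex case and $D$ in the real case, scaled to be monic in $x$. By the weight bounds, the scaling factor does not depend on $s$.

**LEMMA 4.2 (the graph lies on a curve).** *Let $B\in\mathbf M^n$.*

(i) *For all $\epsilon>0$ we have $\Delta_B(\alpha_\epsilon(B),\epsilon^2)=0$. If $B$ is real, the factor $R_B$ vanishes there when some rightmost point is real, and $D_B$ vanishes there when some rightmost point is nonreal.*

(ii) *There is a nonzero $h\in\mathbf Q(B)[x,s]$ of weight at most $2n^2$ with $h(\alpha_\epsilon(B),\epsilon^2)=0$ for all $\epsilon>0$. If $B$ has simple eigenvalues, we may take $h=\Delta_B$.*

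*Proof.* On the line $\operatorname{Re}z=\alpha_\epsilon$, every singular value of $B-zI$ is at least $\epsilon$. The polynomial $y\mapsto f(\alpha_\epsilon,iy,\epsilon^2)$ is therefore nonnegative on $\mathbf R$, and it vanishes at the ordinate of each rightmost point. That zero must be multiple. For real $B$, a zero at $y=0$ gives $R=0$, while a multiple zero at $y\ne0$ gives a multiple root $\theta=-y^2$ of $\varphi$. This proves (i).

For (ii), let $B_r=B+r\operatorname{Diag}(1,\dots,n)$ for real $r$. Its eigenvalues are simple for large $r$, so by (4.1) we can write $\Delta_{B_r}=r^mh+O(r^{m+1})$ with $h\ne0$. Apply (i) to $B_r$, divide by $r^m$, and let $r\to0$. ∎

The overlaps can be read off where the curve meets the axis.

**LEMMA 4.3 (midpoints).** *Suppose the midpoints are distinct, and fix a label. Near $(x_{jk},0)$, the polynomial $\Gamma$ vanishes exactly when $f(x,\cdot,s)$ has a multiple root near $\eta_{jk}=(\lambda_j-\mu_k)/2$. Furthermore,*
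$$O_{jk}=-2\,\frac{\partial_s\Gamma(x_{jk},0)}{\partial_x^2\Gamma(x_{jk},0)}.\tag{4.4}$$

*Proof.* At $(x_{jk},0)$ the root $\eta_{jk}$ is double. In the complex case all other roots are simple. In the real case $\eta_{jk}\ne0$, and $\eta_{jk}^2$ is the only multiple root of $\varphi$. Weierstrass preparation gives, locally,
$$f=U(x,\eta,s)\big((\eta-a(x,s))^2-d(x,s)\big),\qquad U\ne0.$$
In both cases $\Gamma$ is then a nonvanishing analytic multiple of $d$, which proves the first claim.

At $s=0$ the two nearby roots are $\lambda_j-x$ and $x-\mu_k$, so $d(x,0)=(x-x_{jk})^2$. Put $\pi=\prod_{l\ne j}(\lambda_l-\lambda_j)\prod_{l\ne k}(\mu_l-\mu_k)$. At the base point, (2.1) gives $U=-\pi$ and $\partial_sf=-\pi O_{jk}$. Since also $\partial_sf=-U\partial_sd$ there, we find $\partial_sd=-O_{jk}$, and (4.4) follows. ∎

## 5. Irreducibility.

The next result allows a short arc of the graph to determine the whole curve.

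**THEOREM 5.1 (irreducibility).** *If $A$ is generic, then $\Gamma$ is irreducible in $\mathbf C[x,s]$. (In the real case we assume $n\ge2$.)*

*Proof.* Factor $\Gamma=\Gamma_1\cdots\Gamma_m$ into irreducible polynomials, each monic in $x$. The overlaps are nonzero, so by (4.4) we have $\partial_s\Gamma\ne0$ at $(x_{jk},0)$ for each label. Exactly one factor therefore vanishes there. This partitions the labels into $m$ nonempty blocks, with
$$\Gamma_i(x,0)=\prod_{\text{block }i}(x-x_{jk})^2.\tag{5.1}$$
We show that there is only one block.

Let $\mathcal R$ be the ring generated over $\mathbf Q$ by $\lambda,\mu,G$ and the reciprocal of $\delta(\lambda)\delta(\mu)\det G$. It contains the coefficients of $\Gamma$. For each integer $s$, the coefficients of $\Gamma_i(\cdot,s)$ are integral over $\mathcal R$, being symmetric functions of some roots of a monic polynomial over $\mathcal R$. By interpolation in $s$, all coefficients of $\Gamma_i$ are integral over $\mathcal R$.

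By algebraic independence, substituting the data of any *test pair* $(A^\circ,C^\circ)$ with distinct midpoints defines a homomorphism $\mathcal R\to\mathbf C$. Here $C^\circ$ is arbitrary in the complex case, and equals $(A^\circ)^T$ in the real case. The homomorphism extends to the integral closure of $\mathcal R$, so the factorization and (5.1) both specialize. An irreducible curve on which the specialized $\Gamma$ vanishes lies in the zero set of a single specialized factor. Consequently, *labels whose test midpoints lie on one such curve belong to the same block*.

Consider the complex case, and fix $j\ne k$. Take a test pair with the blocks
$$\begin{bmatrix}3&4\\0&-3\end{bmatrix},\qquad\begin{bmatrix}1&0\\-4&-1\end{bmatrix}$$
in positions $j,k$, and diagonal entries elsewhere, chosen to make the midpoints distinct. With $\zeta=x^2-\eta^2-s$, these blocks contribute to $f$ the factor
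$$f_0=\zeta^2-10\zeta+9-20\eta^2+16x\eta.$$
At fixed $(x,s)$ we have $\partial_\eta f_0=16x-4\eta(\zeta+5)$. Hence $f_0=\partial_\eta f_0=0$ whenever
$$(\zeta-1)(\zeta-9)+4\zeta\eta^2=0,\qquad x=\tfrac14\eta(\zeta+5),\qquad s=x^2-\eta^2-\zeta.$$
The first equation defines an irreducible curve in the $(\zeta,\eta)$-plane. Its points $(3,\pm1)$ and $(-3,\pm2)$ map to $(x,s)=(\pm2,0)$ and $(\pm1,0)$, the four midpoints of the blocks. Thus $(j,j)$, $(j,k)$, $(k,j)$, $(k,k)$ lie in one block. Since $j,k$ are arbitrary, $m=1$.

In the real case, fix distinct $j,k,l$. Take a test matrix with
$$\begin{bmatrix}1&1\\0&-1\end{bmatrix}\oplus[\,2\,]$$
in positions $j,k,l$, and suitable diagonal entries elsewhere. Up to sign, the two summands contribute to $\varphi$ the factors
$$(x^2-\theta-s)^2-2x^2-2\theta+1-3s\qquad\text{and}\qquad(2-x)^2-\theta-s.$$
These have a common root $\theta$ along the parabola $s=3(2x-1)(2x-3)$, which passes through the midpoints $x_{jl}=3/2$ and $x_{kl}=1/2$. So any two intersecting labels lie in one block, and again $m=1$. ∎

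## 6. Recovering the eigenvectors.

We first lift the curve to the surface $F=0$.

**THEOREM 6.1 (lifting).** *Suppose $A$ and $B$ have the same eigenvalues, with distinct midpoints. If $\Gamma_B=\Gamma_A$, then $O'=O$ and $F_B=F_A$.*

*Proof.* Formula (4.4) gives $O'=O$; in the real case the diagonal entries follow from the row sums. Suppose $F_B\ne F_A$. By (2.1),
$$F_B-F_A=s^rE(z,w)+O(s^{r+1}),$$
where $r\ge2$ and $E\ne0$ has degree at most $n-2$ in each variable.

Fix $j\ne k$. For $(x,s)$ near $(x_{jk},0)$, each of $f_A(x,\cdot,s)$ and $f_B(x,\cdot,s)$ has a unique critical point near $\eta_{jk}$, and it is nondegenerate. The two critical points differ by $O(s^r)$. The critical values therefore satisfy
$$c_B(x,s)-c_A(x,s)=s^r\big(E(\lambda_j,\mu_k)+o(1)\big)$$
as $(x,s)\to(x_{jk},0)$. By Lemma 4.3 (midpoints), both vanish on the curve $\Gamma_A=0$, which contains points with $s\ne0$ arbitrarily close to $(x_{jk},0)$. Hence $E(\lambda_j,\mu_k)=0$.

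Each polynomial $E(\lambda_j,\cdot)$ thus has $n-1$ zeros, and so vanishes identically. It follows that $E=0$, a contradiction. ∎

**LEMMA 6.2 (independent overlaps).** *Let $A$ be generic. In the complex case, the $(n-1)^2$ overlaps $O_{jk}$ with $j<n$ and $k\ne j$ are algebraically independent. In the real case, so are the $n(n-1)/2$ overlaps with $j<k$.*

*Proof.* It suffices to find a family of matrices $G$ on which these functions have a nonsingular Jacobian. Take
$$G=\begin{bmatrix}I+Y&a\\b^T&1\end{bmatrix},$$
where $Y$ has zero diagonal. In the complex case let $b$ be the vector of ones. In the real case let $b=a$ and $Y=Y^T$. For distinct $j,k<n$,
$$O_{jn}=-\frac{a_jb_j}{1-b^Ta}+O(\|Y\|),\qquad O_{jk}=\frac{a_jb_k}{1-b^Ta}\,Y_{kj}+O(\|Y\|^2).$$
At $Y=0$, the Jacobian with respect to $(a,Y)$ is block triangular. It is nonsingular when the entries of $a$ are small and nonzero. ∎

Call index sets $J,K$ *adjacent* if $|J|=|K|=2$ and $J\cap K\ne\emptyset$.

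**LEMMA 6.3 (cross ratios).** *Let $A$ be generic, and let $B$ have the same eigenvalues. If $O'=O$ and $T'_{JK}=T_{JK}$ for all adjacent $J,K$, then $B$ is unitarily similar to $A$ or $A^T$. In the real case the similarity is orthogonal.*

*Proof.* We may assume $n\ge2$. Put $\hat G=G^{-T}$, so $O_{jk}=G_{kj}\hat G_{kj}$. For rows $K=\{k,k'\}$ and columns $J=\{j,j'\}$, define
$$\chi(X)=\frac{X_{kj}X_{k'j'}}{X_{kj'}X_{k'j}}.$$
Direct calculation gives
$$\chi(G)\chi(\hat G)=\frac{O_{jk}O_{j'k'}}{O_{j'k}O_{jk'}},\qquad(\chi(G)-1)(\chi(\hat G)-1)=\frac{T_{JK}}{O_{j'k}O_{jk'}}.$$
For adjacent $J,K$, the data thus determine the sum and product of $\chi(G)$ and $\chi(\hat G)$. Hence $\chi(G')$ equals one of these two numbers. We claim that the choice can be made uniformly in $J,K$.

For $n=2$ there is only one pair $J,K$. For $n\ge3$, genericity gives $\chi(G)\ne\chi(\hat G)$. Indeed, when $G$ is the identity plus the matrix of ones, the two values are $4,n^2$ if $J=K$ and $2,-n$ otherwise, up to taking reciprocals.

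Fix rows $K=\{j,k\}$ and an index $l\notin K$. For any matrix, the cross ratios with columns $(j,k)$, $(k,l)$, $(l,j)$ have product 1. If two of them made one choice and the third the other, then $\chi(G)=\chi(\hat G)$ for the third, which is false. So the choice for $(J,K)$ agrees with that for $(K,K)$. Exchanging the roles of rows and columns, it also agrees with that for $(J,J)$. The claim follows.

The cross ratios with $1\in J\cap K$ determine a matrix with nonzero entries up to row and column scaling. Thus $G'$ is a scaling of $G$ or of $\hat G$. Transposing the pair $(A,A^*)$ replaces $G$ by $\hat G$. Hence, for $X=A$ or $X=A^T$, some invertible $S$ satisfies
$$S^{-1}XS=B,\qquad S^{-1}X^*S=B^*.$$
Then $SS^*$ commutes with $X$, so the unitary polar factor of $S$ also carries $X$ to $B$. In the real case $S$ can be chosen real. ∎

**THEOREM 6.4 (reconstruction).** *Let $A$ be generic. If $B$ has the same eigenvalues and $\Gamma_B=\Gamma_A$, then $B$ is unitarily (in the real case, orthogonally) similar to $A$ or $A^T$.*

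*Proof.* By Theorem 6.1 (lifting), $O'=O$ and $F_B=F_A$. In particular, $G'$ has no zero entries. In the complex case, scale it so that its first row and column consist of ones. In the real case, scale it symmetrically so that its diagonal does. This leaves $(n-1)^2$ or $n(n-1)/2$ free entries, of which the overlaps are rational functions.

By Lemma 6.2 (independent overlaps), the free entries are algebraic over the field generated by the $O_{jk}$. Therefore the eigenvalue variables ($\lambda,\mu$ in the complex case, $\lambda$ in the real case) remain algebraically independent over the field generated by $G$ and the scaled $G'$.

The coefficient of $s^2$ in $F_B(0,0,s)-F_A(0,0,s)$ gives
$$\sum_{|J|=|K|=2}(T'_{JK}-T_{JK})\prod_{j\notin J}\lambda_j\prod_{k\notin K}\mu_k=0,\tag{6.1}$$
and this must hold as a polynomial identity. In the complex case the monomials are distinct. In the real case, a monomial arising from adjacent $J,K$ arises only from $(J,K)$ and $(K,J)$, and $T_{JK}=T_{KJ}$. Either way, Lemma 6.3 (cross ratios) applies. ∎

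## 7. Complex matrices.

Let $\mathcal L\subset\mathbf M^n$ be the real subspace of matrices whose Hermitian part is diagonal and whose first row is real. It has dimension $n^2$, with coordinates among the real and imaginary parts of the entries. Every matrix is equivalent to one in $\mathcal L$: diagonalize the Hermitian part, shift, and apply a diagonal unitary similarity.

We can now prove the main result. No assumption is made on the competing matrix $B$ other than its order.

**THEOREM 7.1 (rigidity).** *Let $A\in\mathbf M^n$ be generic. Let $\mathcal E$ be a set of positive numbers that either*

(i) *has more than $2n^4$ elements, or*

(ii) *contains $n^2+1$ numbers algebraically independent over $\mathbf Q(A)$.*

*If $B$ is a complex matrix of order at most $n$ and $\alpha_\epsilon(B)=\alpha_\epsilon(A)$ for all $\epsilon\in\mathcal E$, then $B$ has order $n$ and is equivalent to $A$.*

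*Proof.* We may assume $B$ lies in the space $\mathcal L$ of its own order, so $\mathbf Q(B)$ has transcendence degree at most $n^2$. Choose $h$ for $B$ as in Lemma 4.2.

We first claim that $\Gamma_A$ divides $h$. Otherwise, by Theorem 5.1 (irreducibility), the two polynomials have finitely many common zeros, among them $(\alpha_\epsilon(A),\epsilon^2)$ for $\epsilon\in\mathcal E$. In case (i), $\Gamma_A(x,\epsilon^2)$ and $h(x,\epsilon^2)$ have degree at most $2n^2$ and more than $4n^4$ common zeros $(\alpha_\epsilon(A),\pm\epsilon)$. This contradicts Bézout's theorem. In case (ii), every $\epsilon\in\mathcal E$ is algebraic over the field generated by $\mathbf Q(A)$ and $\mathbf Q(B)$. That field has transcendence degree at most $n^2$ over $\mathbf Q(A)$, again a contradiction.

As a monic factor of $h$, the polynomial $\Gamma_A$ has coefficients algebraic over $\mathbf Q(B)$. By (4.1) and (4.4), the midpoints and overlaps of $A$ are also algebraic over $\mathbf Q(B)$. By Lemma 6.2 (independent overlaps), they generate a field of transcendence degree at least
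$$(2n-1)+(n-1)^2=n^2.$$
Hence $B$ has order $n$, and its coordinates in $\mathcal L$ are algebraically independent. Since some matrices in $\mathcal L$ have simple eigenvalues, so does $B$. We may therefore take $h=\Delta_B$, and comparing weights gives $\Gamma_B=\Gamma_A$.

The two matrices now have the same midpoints. Exactly $n$ of these are real, namely $x_{jj}=\operatorname{Re}\lambda_j$, so we can order the eigenvalues of $B$ to make $\operatorname{Re}\lambda'_j=\operatorname{Re}\lambda_j$. For $j\ne k$, the only midpoints with real part $\operatorname{Re}(\lambda_j+\lambda_k)/2$ are $x_{jk}$ and its conjugate. Thus
$$|\operatorname{Im}(\lambda'_j-\lambda'_k)|=|\operatorname{Im}(\lambda_j-\lambda_k)|\quad\text{for all }j,k.$$
It follows that $\operatorname{Im}\lambda'_j=\pm\operatorname{Im}\lambda_j+\tau$, with a common sign and a common $\tau$.

Conjugating or shifting $B$ only reflects or translates $\eta$, and so leaves $\Gamma_B$ unchanged. We may thus assume $\lambda'=\lambda$, and Theorem 6.4 (reconstruction) completes the proof. ∎

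Condition (ii) holds for almost every choice of $n^2+1$ numbers. Under condition (i), the matrices $A$ for which the conclusion can fail form a semialgebraic null set. They therefore lie in a real algebraic hypersurface [2].

**COROLLARY 7.2 (transient behavior).** *Under the hypotheses of Theorem 7.1, $\|e^{tB}\|=\|e^{tA}\|$ for all real $t$. Moreover, a single reflection or vertical translation, or a composition of the two, carries $\Lambda_\epsilon(A)$ onto $\Lambda_\epsilon(B)$ for every $\epsilon>0$.*

*Proof.* Both statements hold for equivalent matrices. ∎

**PROPOSITION 7.3 (too few values).** *Fix $\epsilon_1,\dots,\epsilon_m>0$ with $m<n^2$. For almost every $A\in\mathbf M^n$, some $B\in\mathbf M^n$ not equivalent to $A$ has the same abscissas at these values.*

*Proof.* The map $X\mapsto(\alpha_{\epsilon_i}(X))_i$ from $\mathcal L$ to $\mathbf R^m$ is semialgebraic, so the union of its finite fibers has dimension at most $m$ [2]. The matrices $U^*XU+i\tau I$ with $X$ in that union form a set of dimension at most $m+(n^2-1)+1<2n^2$. Thus almost every $A$ shares its values with infinitely many points of $\mathcal L$.

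For almost every $A$, the Hermitian part has simple eigenvalues, and in its eigenbasis no off-diagonal entry of $A$ vanishes. A point of $\mathcal L$ equivalent to $A$ is then specified by a choice among $A,A^T,\bar A,A^*$, an ordering of the eigenbasis, and the signs in the first row. There are only finitely many such points. ∎

*Example 1 (the hypotheses).* A Hermitian matrix has $\alpha_\epsilon=\lambda_{\max}+\epsilon$, so some exceptional set is needed in Theorem 7.1. The bound on the order is also needed, since $A\oplus[c]$ has the same abscissas as $A$ for any sufficiently negative $c$.

We do not decide the case of exactly $n^2$ values. Note also that Theorem 7.1 concerns exact data. It makes no claim about the conditioning of the reconstruction.

## 8. Real matrices.

Real matrices form a null subset of $\mathbf M^n$, and by (4.2) their curve is reducible. From now on we work in the real case, with $n\ge3$, and we write
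$$\gamma=\tfrac12(n-1)(n-2).$$

We first study the component $R$. In the coordinates $x$ and $u=x^2-s$,
$$R=\det\big(uI-x(A+A^T)+A^TA\big)\tag{8.1}$$
has degree $n$. Suppose the eigenvalues are simple, and put $\ell_j=u-2\lambda_jx+\lambda_j^2$. The lines $\ell_j=0$ are distinct tangents to the conic $s=0$, so no three are concurrent. The products of $n-2$ of the $\ell_j$ therefore form a basis for the polynomials of degree at most $n-2$. Since $R=\prod_j\ell_j$ on the conic, there are unique coefficients $c_{jk}$ with
$$R=\prod_j\ell_j-s\sum_{j<k}c_{jk}\prod_{l\ne j,k}\ell_l.\tag{8.2}$$

**LEMMA 8.1 (the real-axis component).** *If $A=\operatorname{Diag}(\lambda)+N$, with distinct real $\lambda_j$ and $N$ strictly upper triangular, then*
$$c_{jk}=N_{jk}^2+O(\|N\|^3).\tag{8.3}$$
*If $A$ is generic, then the numbers $\lambda_j$ and $c_{jk}$ are algebraically independent. Moreover, (8.1) then defines a smooth projective curve, so $R$ is irreducible.*

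*Proof.* Each $c_{jk}$ is a polynomial in $N$, invariant under similarity by diagonal sign matrices. Its terms of degree one or two can therefore only be squares of entries. If $N_{jk}$ is the only nonzero entry, then $R=(\ell_j\ell_k-sN_{jk}^2)\prod_{l\ne j,k}\ell_l$. This proves (8.3).

By (8.3), the map $(\lambda,N)\mapsto(\lambda,c)$ has a nonsingular Jacobian somewhere. The $c_{jk}$ are rational functions of $(\lambda,G)$, so algebraic independence follows for generic $A$.

For fixed $\lambda$, the base points of the linear system spanned by the curves (8.2) are the $n$ points of tangency. The member $\prod_j\ell_j$ is smooth at each of them. By Bertini's theorem the general member is smooth, and algebraic independence gives the last claim. ∎

We use the following result of Vinnikov [17]; see [11, section 1 and Theorem 4.2]. *A smooth projective plane curve of degree $n$ that has a representation $\det(uI+xM_1+M_0)$, with $M_0,M_1$ real symmetric of order $n$, has exactly $2^\gamma$ such representations up to simultaneous congruence.* A congruence preserving $I$ is a similarity. The polar decomposition argument in Lemma 6.3 then shows that the congruence may be taken real orthogonal.

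**THEOREM 8.2 (real dichotomy).** *Let $A$ be a generic real matrix of order $n\ge3$, and let $\mathcal E$ be an infinite set of positive numbers. Let $\mathcal B$ be the set of real matrices $B$ of order at most $n$ with $\alpha_\epsilon(B)=\alpha_\epsilon(A)$ for all $\epsilon\in\mathcal E$.*

(i) *If $\Lambda_\epsilon(A)$ has a nonreal rightmost point for infinitely many $\epsilon\in\mathcal E$, then every $B\in\mathcal B$ is orthogonally similar to $A$ or $A^T$.*

(ii) *In all cases, every $B\in\mathcal B$ has order $n$ and satisfies $R_B=R_A$, and $\mathcal B$ consists of at most $2^\gamma$ orthogonal similarity classes.*

*Proof.* Let $B\in\mathcal B$. After an orthogonal similarity, its symmetric part is diagonal, so it has at most $n(n+1)/2$ free coordinates. Put $P=\Gamma_A$ under the hypothesis of (i), and $P=R_A$ otherwise. The polynomial $P$ is irreducible, and it shares infinitely many zeros with the polynomial $h$ of Lemma 4.2 for $B$. Hence $P$ divides $h$.

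The coefficients of $P$ generate a field of transcendence degree at least $n(n+1)/2$. For $R_A$ this follows from Lemma 8.1. For $\Gamma_A$ it follows from (4.4) and Lemma 6.2, because for $n\ge3$ the midpoints $x_{jk}$ with $j<k$ generate the same field as the eigenvalues. As in Theorem 7.1, we deduce that $B$ has order $n$, algebraically independent coordinates, and simple eigenvalues. Thus $P$ divides $R_BD_B^2$.

The part of highest weight of any nonconstant factor of a polynomial $R$ vanishes at $(x,s)=(1,1)$. On the other hand, the value at $(1,1)$ of the weight $n(n-1)$ part of $D$ is a polynomial in the matrix entries. It is nonzero for diagonal matrices with simple eigenvalues, since for them $D$ does not depend on $s$. It is therefore nonzero for both $A$ and $B$. So $R_A$ cannot divide $D_B$, and $\Gamma_A$ cannot divide $R_B$. We conclude that $\Gamma_B=\Gamma_A$ under the hypothesis of (i), and $R_B=R_A$ otherwise.

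*Proof of* (i). By (4.3), the pairwise sums of the eigenvalues of $A$ and $B$ coincide. This defines a bijection of labels, and shows that the $\lambda'_j$, like the $\lambda_j$, are linearly independent over $\mathbf Q$. Two labels are disjoint exactly when the sum of their midpoints is also the sum for a different pair of labels. The bijection therefore preserves disjointness.

By Whitney's theorem [18], such a bijection is induced by a permutation of the indices, possibly followed by complementation when $n=4$. (This exception is classical in the problem of recovering numbers from their pairwise sums [14].) If it is induced by a permutation, then $\lambda'=\lambda$ after reordering, and Theorem 6.4 (reconstruction) applies.

It remains to exclude complementation. In that case, after reordering,
$$\lambda'_j=\tfrac12\sum_k\lambda_k-\lambda_j,\qquad O'_{jk}=O_{lm}\ \text{ whenever }\{j,k,l,m\}=\{1,2,3,4\}.$$
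For large $x$, let $\theta_j(s)$ be the root of $\varphi$ with $\theta_j(0)=(\lambda_j-x)^2$. Implicit differentiation in (2.1) gives
$$\theta_j'(0)=-1-\sum_k\frac{O_{jk}(\lambda_j-\lambda_k)}{\lambda_j+\lambda_k-2x}.$$
Since $D=\prod_{j<l}(\theta_j-\theta_l)^2$, it follows that
$$\lim_{x\to\infty}\,-2x^2\,\frac{\partial_s\Gamma(x,0)}{\Gamma(x,0)}=\sum_{j<l}\frac{b_j-b_l}{\lambda_j-\lambda_l},\qquad b_j=\sum_kO_{jk}(\lambda_j-\lambda_k).$$
Call the right-hand side $q(\lambda,O)$. It is unchanged when $\lambda$ is replaced by $\lambda'$, so $q(\lambda,O)=q(\lambda,O')$. By algebraic independence, this is an identity in $\lambda$.

The residue of $q(\lambda,O)$ along $\lambda_1=\lambda_2$ is $\sum_{k=3,4}(O_{1k}-O_{2k})(\lambda_2-\lambda_k)$. Comparing coefficients of $\lambda_3$ gives
$$O_{13}-O_{23}=O'_{13}-O'_{23}=O_{24}-O_{14},$$
contrary to Lemma 6.2 (independent overlaps).

*Proof of* (ii). We now know that $R_B=R_A$ in all cases. By (8.1), Lemma 8.1, and Vinnikov's theorem, the pair $(B+B^T,B^TB)$ lies in one of $2^\gamma$ orthogonal similarity classes. It suffices to show that this pair determines $B$.

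The eigenvalues $\lambda_j$ are the roots of $R(x,0)$. The matrix
$$\lambda_j^2I-\lambda_j(B+B^T)+B^TB=(B-\lambda_jI)^T(B-\lambda_jI)$$
has a one-dimensional kernel, since the curve is smooth at $(x,u)=(\lambda_j,\lambda_j^2)$. That kernel is the eigenspace of $B$ for $\lambda_j$. Thus the pair determines all the eigenvalues and eigenvectors of $B$. ∎

For example, suppose the rightmost eigenvalues of $A$ are nonreal. Then the rightmost points are nonreal for all small $\epsilon$, and part (i) applies to any interval $\mathcal E=(0,\epsilon_0)$.

## 9. Ambiguity for real matrices.

Finally, we show that the bound $2^\gamma$ is sharp, even when the abscissa is known for every $\epsilon$. We need matrices whose graph never leaves the component $R$.

**LEMMA 9.1 (real rightmost points).** *Let $A=\operatorname{Diag}(\lambda)+N$ be real, with $N$ strictly upper triangular, $\|N\|\le1/4$, and $\lambda_1\ge\lambda_j+1$ for $j>1$. Then, for every $\epsilon>0$, $\alpha_\epsilon(A)$ is the largest real root of $R(\cdot,\epsilon^2)$.*

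*Proof.* Fix $x\ge\lambda_1$. By Weyl's inequality, the two smallest singular values of $A-xI$ differ by at least $1/2$, so their squares differ by at least $1/4$. Let $\sigma$ be the smallest, with real unit right singular vector $v$.

Let $p\in\mathbf C^n$ be a unit vector, and let $r$ be the norm of its component orthogonal to $v$. Since $v^T(A-A^T)v=0$ and $\|A-A^T\|\le1/2$, we have $|p^*(A-A^T)p|\le r$. For real $y$ it follows that
$$\|(A-(x+iy)I)p\|^2=\|(A-xI)p\|^2+iy\,p^*(A-A^T)p+y^2\ \ge\ \sigma^2+\big(\tfrac r2-|y|\big)^2.$$
Thus $\sigma_{\min}(A-(x+iy)I)$ is minimized at $y=0$, and so the real number $\alpha_\epsilon(A)$ is itself a rightmost point. By Lemma 4.2 it is a root of $R(\cdot,\epsilon^2)$. It is the largest, since every real root lies in $\Lambda_\epsilon(A)$. ∎

**THEOREM 9.2 (sharpness).** *For each $n\ge3$ there is a nonempty open set $\mathcal U$ of stable real $n\times n$ matrices with the following property. For generic $A\in\mathcal U$, the real $n\times n$ matrices $B$ satisfying $\alpha_\epsilon(B)=\alpha_\epsilon(A)$ for all $\epsilon>0$ form exactly $2^\gamma$ orthogonal similarity classes. Among them, only the classes of $A$ and $A^T$ satisfy $\|e^{tB}\|=\|e^{tA}\|$ for all $t>0$.*

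*Proof.* Let $\lambda^0=(-2,-4,\dots,-2n)$, and consider the matrices $\operatorname{Diag}(\lambda)+rY$, with $\lambda$ near $\lambda^0$ and $Y$ strictly upper triangular. By (8.3), the map
$$(\lambda,Y)\mapsto(\lambda,\,r^{-2}c)$$
extends smoothly to $r=0$, where it becomes $(\lambda,(Y_{jk}^2))$. This limiting map is a local diffeomorphism at each of the $2^{n(n-1)/2}$ points with $\lambda=\lambda^0$ and $Y_{jk}=\pm1$, and all these points have the same image.

Fix a small $r>0$. By the inverse function theorem, there are disjoint open sets, one near each of these points, that are mapped onto a common nonempty open set. Let $\mathcal U$ consist of the matrices orthogonally similar to $\operatorname{Diag}(\lambda)+rY$ for $(\lambda,Y)$ in one chosen set. It is open, because the Schur form varies continuously near a matrix with simple real eigenvalues.

Each $A\in\mathcal U$ shares its polynomial $R$ with $2^{n(n-1)/2}$ triangular matrices. By Lemma 9.1 (real rightmost points), they all have the same abscissas. Two triangular matrices with the same diagonal, whose entries are distinct, can be orthogonally similar only through a diagonal sign matrix. Each class therefore contains at most $2^{n-1}$ of them, which gives at least $2^\gamma$ classes. For generic $A$, Theorem 8.2 (real dichotomy) shows there are no more.

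Now let $B$ belong to one of these classes, so that $\lambda'=\lambda$, and suppose $\|e^{tB}\|=\|e^{tA}\|$ for all $t>0$. For $\Xi=\operatorname{Diag}(\xi)$, define
$$\Psi(\xi,s)=\det(sI-G^{-1}\Xi G\Xi),$$
and define $\Psi'$ similarly from $G'$. By (2.1), $\Psi$ has degree at most two in each $\xi_j$. Its coefficient of $s^{n-1}$ is $-\sum_{j,k}O_{jk}\xi_j\xi_k$.

We claim that $\Psi$ is irreducible. Suppose it is a product of two nonconstant factors, monic in $s$. Setting all the variables $\xi_k$ other than $\xi_j$ to zero gives $s^{n-1}(s-O_{jj}\xi_j^2)$. Hence one factor has degree two in $\xi_j$, and the other is free of $\xi_j$. A factor free of every $\xi_j$ would be a power of $s$, which is impossible since $\Psi(\xi,0)\ne0$. So some $\xi_j$ and $\xi_k$ occur in different factors. The coefficient of $s^{n-1}$ then has no term $\xi_j\xi_k$, contradicting $O_{jk}\ne0$.

When $\xi_j=e^{t\lambda_j}$ for all $j$, the polynomials $\Psi$ and $\Psi'$ have the common root $s=\|e^{tA}\|^2$. Their resultant in $s$ therefore vanishes at these points for all $t>0$. The $\lambda_j$ are linearly independent over $\mathbf Q$, so the resultant vanishes identically, and irreducibility gives $\Psi'=\Psi$.

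The coefficients of $s^{n-1}$ now give $O'=O$. The coefficients of $s^2$ give $T'_{JK}=T_{JK}$ for adjacent $J,K$, as in (6.1). By Lemma 6.3 (cross ratios), $B$ is orthogonally similar to $A$ or $A^T$. The converse is immediate. ∎

*Example 2 (order four).* When $n=4$ we have $2^\gamma=8$. Almost every matrix in $\mathcal U$ thus shares all its pseudospectral abscissas with exactly eight classes of real $4\times4$ matrices, and at least six of these have a transient curve different from its own.

## REFERENCES

[1] G. Armentia, J.-M. Gracia, and F. E. Velasco, *Identical pseudospectra of any geometric multiplicity*, Linear Algebra Appl., 436 (2012), pp. 1683–1688.

[2] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] J. V. Burke, A. S. Lewis, and M. L. Overton, *Optimization and pseudospectra, with applications to robust stability*, SIAM J. Matrix Anal. Appl., 25 (2003), pp. 80–104.

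[4] R. Byers, *A bisection method for measuring the distance of a stable matrix to the unstable matrices*, SIAM J. Sci. Stat. Comput., 9 (1988), pp. 875–881.

[5] J. T. Chalker and B. Mehlig, *Eigenvector statistics in non-Hermitian random matrix ensembles*, Phys. Rev. Lett., 81 (1998), pp. 3367–3370.

[6] M. Fortier Bourque and T. Ransford, *Super-identical pseudospectra*, J. Lond. Math. Soc. (2), 79 (2009), pp. 511–528.

[7] A. Greenbaum and L. N. Trefethen, *Do the Pseudospectra of a Matrix Determine Its Behavior?*, Technical Report TR 93-1371, Cornell University, 1993.

[8] C. R. Johnson and H. M. Shapiro, *Mathematical aspects of the relative gain array*, SIAM J. Algebraic Discrete Methods, 7 (1986), pp. 627–644.

[9] V. S. Kulikov, *On Chisini's conjecture*, Izv. Math., 63 (1999), pp. 1139–1170.

[10] R. Loewy, *Principal minors and diagonal similarity of matrices*, Linear Algebra Appl., 78 (1986), pp. 23–64.

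[11] D. Plaumann, B. Sturmfels, and C. Vinzant, *Computing linear matrix representations of Helton–Vinnikov curves*, arXiv:1011.6057.

[12] T. Ransford, *On pseudospectra and power growth*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 699–711.

[13] T. Ransford and N. Walsh, *A four-mean theorem and its application to pseudospectra*, arXiv:2109.14472.

[14] J. L. Selfridge and E. G. Straus, *On the determination of numbers by their sums of a fixed order*, Pacific J. Math., 8 (1958), pp. 847–856.

[15] E. D. Sontag, *For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification*, J. Nonlinear Sci., 12 (2002), pp. 553–583.

[16] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press, Princeton, NJ, 2005.

[17] V. Vinnikov, *Self-adjoint determinantal representations of real plane curves*, Math. Ann., 296 (1993), pp. 453–479.

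[18] H. Whitney, *Congruent graphs and the connectivity of graphs*, Amer. J. Math., 54 (1932), pp. 150–168.
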